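\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\m}{\mathfrak{m}}

\title{The Minimax Regret of Smooth Contextual Bandits\\ for Every Context Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret bounds for nonparametric contextual bandits are usually shown to be optimal only for the worst member of a class of context distributions. We characterize the minimax regret separately for each distribution $\mu$ on $\R^d$, which may be unbounded, heavy-tailed or singular. We allow H\"older rewards of any order $s>0$, any fixed number $K$ of actions, and any margin exponent $\alpha\in[0,1]$. Up to factors $T^{o(1)}$ in the regret and in the margin constant, the minimax regret is the largest value of a sum of local experimental design problems, one for each dyadic cube. We then ask whether the learner needs to know $\mu$. If $s\le1$, $\alpha=0$ or $K\ge3$, a single method that is not given $\mu$ is optimal for every $\mu$, up to logarithmic factors. In every other case, once $d$ is large, no such method exists: knowing $\mu$ reduces the regret by a power of $T$. As an application, we obtain the minimax rates for Student and Gaussian contexts at every order of smoothness.
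\end{abstract}

\section{Introduction}

Contextual bandits model repeated decisions made with side information. In each of $T$ rounds, a context is drawn from a distribution $\mu$. The learner chooses one of $K$ actions and sees a noisy reward for that action only. In the nonparametric version, the mean rewards are only assumed to be smooth functions of the context. The classical theory requires $\mu$ to have a density bounded away from zero on a compact set \citep{RZ,PR,HKM}. \citet{Zhao} studied unbounded contexts with Lipschitz rewards. They found that the regret exponent depends on the tail of $\mu$, and they proposed a nearest neighbor method that adapts to the unknown density.

Two questions remain. First, the lower bounds in these works use specially constructed distributions. They do not say what regret is attainable under the distribution that the learner actually faces. Second, it is not known whether adapting to $\mu$ is always free. Both questions become harder for rewards smoother than Lipschitz. The reward of an action can then be extrapolated from contexts where it is cheap to try, and the quality of this extrapolation depends on the geometry of $\mu$ at all scales.

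In this paper, we study both questions with no assumption on $\mu$. We attach a small design problem to each dyadic cube. It balances the cost of sampling an action against the damage done by a single undetected perturbation supported near the cube. We prove that the sum of these values is a lower bound on the minimax regret. We then analyze two methods. The first is an elimination method that does not know $\mu$, and it matches the lower bound when $s\le1$, $\alpha=0$ or $K\ge3$. The second uses $\mu$ to plan its exploration and matches the lower bound in all cases. Finally, we show that its use of $\mu$ cannot be removed.

The main technical step is a localization lemma. An algorithm must guard against all smooth perturbations that its data cannot detect, whereas a lower bound can use only a few perturbations per cube. The lemma shows that, for every sampling design, $T^{o(1)}$ perturbations per cube dominate all the others pointwise.

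\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
& Parameters & Context distribution & Uses $\mu$ & Optimal for\\
\midrule
\citet{PR} & $s\le1$ & strong density & no & the class\\
\citet{HKM} & $s\ge1$, regular regions & strong density & no & the class\\
\citet{Zhao} & $s=1$ & tail condition & no & the class\\
Algorithm \ref{alg:elim} & $s\le1$, $\alpha=0$ or $K\ge3$ & arbitrary & no & each $\mu$\\
Algorithm \ref{alg:design} & all $s,\alpha,K$ & arbitrary & yes & each $\mu$\\
\bottomrule
\end{tabular}
\caption{Optimality guarantees for $s$-H\"older rewards. The last two rows are under Assumption \ref{ass}, with the losses stated in Theorems \ref{thm:easy} and \ref{thm:design}.}\label{tab}
\end{table}

\subsection{Contribution}
\begin{itemize}
\item We characterize the minimax regret of every context distribution, up to factors $\exp(O(\sqrt{\ln T}))$ in the regret and the margin constant (Theorems \ref{thm:lower} and \ref{thm:design}).
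\item We show that, in all dimensions, one policy can be optimal for all distributions at once if and only if $s\le1$, $\alpha=0$ or $K\ge3$ (Theorems \ref{thm:easy} and \ref{thm:need}).
\item We evaluate the regret explicitly for every $\mu$ when $\alpha=0$, and for Student and Gaussian contexts in general (Theorem \ref{thm:ex}).
\end{itemize}
Table \ref{tab} compares these results with earlier ones. Complete proofs are in the appendices.

\section{Related Work}

\textbf{Nonparametric contextual bandits.} \citet{RZ} and \citet{PR} obtained the rate $T^{1-s(1+\alpha)/(2s+d)}$ for $s\le1$. \citet{HKM} extended it to $s>1$ when the regions on which each action is optimal are regular. \citet{Gur} studied unknown smoothness, and \citet{Reeve} unknown intrinsic dimension. \citet{Slivkins} gave instance-dependent upper bounds for Lipschitz rewards on metric spaces. The closest work is \citet{Zhao}, whose notion of expected sample density we use in the lower bound. Heavy-tailed covariates in classification were treated by \citet{Gadat} and \citet{ZL}.

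\textbf{Regret as the value of a design problem.} \citet{GL} described asymptotically optimal regret by an allocation program. This approach was developed for Lipschitz bandits by \citet{Mag} and for linear bandits by \citet{LS} and \citet{HLS}. \citet{WF} gave a nonasymptotic theory. The decision-estimation coefficient \citep{DEC,DEC2} gives general minimax bounds, but its upper and lower bounds are separated by an estimation complexity, which is polynomial in $T$ for H\"older classes. Each of our local problems resembles a constrained decision-estimation coefficient. Summing over cubes avoids the polynomial gap.

\textbf{Use of the context distribution.} \citet{HLQ} showed that information-directed sampling benefits from using $\mu$. Our separation applies to all policies, including those that try to learn $\mu$. Its proof adapts the mixture argument for semiparametric models in \citet{Robins}.

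\section{Preliminaries}

The contexts $X_1,\dots,X_T$ are independent with law $\mu$, an arbitrary Borel probability measure on $\R^d$. After seeing $X_t$, a possibly randomized policy $\pi$ chooses $A_t\in\{1,\dots,K\}$ and observes $Y_t=\eta_{A_t}(X_t)+W_t$. The noises $W_t$ are independent $N(0,1)$ variables. We take $K\ge2$ and $T\ge3$. Define
\[
\Lambda_a=\eta_a-\max_{b\ne a}\eta_b,\qquad \Delta_a=(-\Lambda_a)_+,\qquad \Gamma_a=|\Lambda_a|.
\]
Thus $\Delta_a(x)$ is the cost of playing $a$ at $x$, and $\Gamma_a(x)$ is how far $\eta_a(x)$ must move to change whether $a$ is optimal. The regret is $R_T(\pi;\mu,\eta)=\E\sum_{t\le T}\Delta_{A_t}(X_t)$.

Let $k=\lceil s\rceil-1$. The H\"older norm is
\[
\norm{g}=\max\Big\{\max_{|j|\le k}\sup_x|\partial^jg(x)|,\ \max_{|j|=k}\sup_{x\ne y}\frac{|\partial^jg(x)-\partial^jg(y)|}{|x-y|^{s-k}}\Big\},
\]
and $\F=\{g:\R^d\to\R:\norm g\le1\}$.

\begin{ass}\label{ass}
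For some $\alpha\in[0,1]$ and $M\ge1$:

(a) $\eta_a\in\F$ for every action $a$;

(b) $\mu(|\eta_a-\eta_b|\le u)\le Mu^\alpha$ for all $a\ne b$ and $u>0$.
\end{ass}

Part (b) is the margin condition, and it is empty when $\alpha=0$. We impose it on each pair of actions, as \citet{BB} do, and we count exact ties. It is therefore somewhat stronger than the version of \citet{Zhao}. The range $\alpha\le1$ is the usual one for $s\ge1$: under a strong density condition on a cube, a larger exponent prevents the optimal action from changing \citep{PR,Gur}.

Let $\HH(\mu,M)$ be the set of $\eta$ satisfying Assumption \ref{ass}. The \emph{minimax regret of $\mu$} is
\[
R_T^*(\mu,M)=\inf_\pi\sup_{\eta\in\HH(\mu,M)}R_T(\pi;\mu,\eta),
\]
where $\pi$ may depend on $\mu$, and a supremum over the empty set is zero.

A \emph{cube} is a half-open dyadic cube $Q\subset\R^d$ of side $h_Q\le1$. We write $3Q$ for the open concentric cube of side $3h_Q$, and $\F_Q$ for the functions in $\F$ that vanish outside $3Q$. The positive constants $c,C$ may change from line to line. They depend only on $d,s,K$, except in Theorems \ref{thm:need} and \ref{thm:ex}, where they may depend on all fixed parameters. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\ln T$.

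\section{Minimax Analysis}

A \emph{design} for $t$ rounds is a measurable function $q:\R^d\to[0,t]$. It describes playing a given action $\int_Sq\,d\mu$ times on average in each set $S$.

\begin{defi}
For $\eta\in\F^K$, a cube $Q$ and an action $a$, let
\begin{equation}\label{eq:phi}
\varphi_t(Q,a)=\inf_{0\le q\le t}\Big\{\int\Delta_a\,q\,d\mu+\sup_{g\in\F_Q:\ \int g^2q\,d\mu\le1}\ t\int(|g|-\Gamma_a)_+\,d\mu\Big\}.
\end{equation}
Set
\[
\Psi_T(\mu,\eta)=\max_{t\in\{1,\dots,T\}}\sum_{a}\sum_Q\varphi_t(Q,a),\qquad \Psi_T^*(\mu,M)=\sup_{\eta\in\HH(\mu,M)}\Psi_T(\mu,\eta).
\]
\end{defi}

The first term in \eqref{eq:phi} is the regret spent on the design. The constraint says that the design cannot reliably detect the change from $\eta_a$ to $\eta_a\pm g$. The second term is the regret that such a change can cause. The definition involves no sequential decisions.

\begin{thm}\label{thm:lower}
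For every $\mu$, every $M\ge1$ and every $\eta\in\HH(\mu,M)$,
\[
R_T^*(\mu,\,CM\ln^2T)\ \ge\ \frac{c\,\Psi_T(\mu,\eta)}{\ln T}-C .
\]
\end{thm}

\begin{proof}[Proof outline]
Convex duality turns \eqref{eq:phi} into a prior on perturbations near $Q$ that is hard for all designs at once. We apply these priors independently on separated cubes of one size. The expected sample density of any policy is a design, so the local lower bounds add up. The amplitudes of the perturbations are chosen to preserve the margin condition. See Appendix \ref{app:lower}.
\end{proof}

\section{Elimination Method with Unknown $\mu$}

Our first method fits polynomials on cubes of decreasing size. It follows the layered scheme of \citet{Auer}, with misspecification handled as in \citet{Tak}. Linear bandits on the cells of a partition were used for H\"older optimization by \citet{LWS}.

Let $\varepsilon_j=2^{-js}$ and $J=\lceil s^{-1}\log_2T\rceil$. Let $\ell=C\sqrt{\ln T}$ with $C$ sufficiently large. For a cube $Q$ with lower corner $x_Q$, let $\psi_Q(x)$ be the vector of monomials of degree at most $k$ in $(x-x_Q)/h_Q$. Each pair $(Q,a)$ keeps a list of samples, initially empty. With sums taken over this list, put
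\[
V_{Q,a}=I+\sum_i\psi_Q(X_i)\psi_Q(X_i)^\top,\qquad \hat\eta_{Q,a}(x)=\psi_Q(x)^\top V_{Q,a}^{-1}\sum_i\psi_Q(X_i)Y_i .
\]

\begin{algorithm}[h]
\caption{Multiscale elimination, round $t$}\label{alg:elim}
\begin{algorithmic}
\STATE Observe $X_t$ and set $\mathcal A=\{1,\dots,K\}$.
\FOR{$j=0,\dots,J$}
\STATE Let $Q$ be the cube of side $2^{-j}$ containing $X_t$.
\IF{some $a\in\mathcal A$ has $\psi_Q(X_t)^\top V_{Q,a}^{-1}\psi_Q(X_t)>\varepsilon_j^2$}
\STATE Play $a$, add $(X_t,Y_t)$ to the list of $(Q,a)$, and end the round.
\ENDIF
\STATE Remove from $\mathcal A$ every $a$ with $\hat\eta_{Q,a}(X_t)<\max_{b\in\mathcal A}\hat\eta_{Q,b}(X_t)-2\ell\varepsilon_j$.
\ENDFOR
\STATE Play any action in $\mathcal A$.
\end{algorithmic}
\end{algorithm}

Its regret is controlled by the explicit sum
\[
Z_T(\mu,\eta)=\sum_a\sum_Q\min\big\{Th_Q^s\,\mu(Q\cap\{0<\Delta_a\le h_Q^s\}),\ h_Q^{-s}\big\}.
\]

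\begin{thm}\label{thm:elim}
Let $\lambda=2^{s+2}\ell$. For every $\mu$ and every $\eta\in\F^K$, the regret of Algorithm \ref{alg:elim} is at most $C(\ln T)^{3/2}\,(Z_T(\mu,\eta/\lambda)+1)$.
\end{thm}

\begin{thm}\label{thm:easy}
Suppose that $s\le1$, $\alpha=0$ or $K\ge3$. For every $\mu$, every $M\ge1$ and every $\eta\in\HH(\mu,M)$, the regret of Algorithm \ref{alg:elim} is at most
\[
C\ln^3T\,\big(R_T^*(\mu,\,CM\ln^4T)+1\big).
\]
\end{thm}

The sum $Z_T$ charges for exploration in every cube that contains a near tie. In these three cases the charge is justified, because the class also contains rewards with the same near ties for which one action is costly everywhere. With two actions and $s>1$ this need not be so. A smooth reward difference may be forced to change sign, and then each action can be sampled for free on its own side.

\section{Design Method with Known $\mu$}

The second method makes use of such cheap samples. For a design $q$, define
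\begin{equation}\label{eq:omega}
\omega(x;q)=\frac1T+\sup\Big\{|g(x)|:\ g\in\F,\ \int g^2q\,d\mu\le1\Big\}.
\end{equation}
Apart from the term $1/T$, this is the modulus of continuity of \citet{Donoho}. Lemma \ref{lem:weights} provides weights $w_{x,q}$ such that
\begin{equation}\label{eq:weights}
\sup_{g\in\F}\Big|g(x)-\int w_{x,q}\,g\,q\,d\mu\Big|\le\omega(x;q),\qquad \int w_{x,q}^2\,q\,d\mu\le\omega(x;q)^2 .
\end{equation}
Let $B=100K$, and let $m$ be the smallest odd integer that is at least $16\ln T$. Quantities computed from the current estimate $\hat\eta$ carry a hat.

\begin{algorithm}[h]
\caption{Exploration by design, stopped after $T$ rounds}\label{alg:design}
\begin{algorithmic}
\STATE Set $\hat\eta=0$.
\FOR{$t=1,2,4,\dots$}
\FOR{$a=1,\dots,K$}
\STATE Choose $0\le q_a\le t$ minimizing $\int\hat\Delta_aq\,d\mu+t\int(B\omega(\cdot\,;q)-\hat\Gamma_a)_+\,d\mu$ to within $1$.
\STATE Run $m$ blocks of $t$ rounds. At context $X$, mark the round with probability $q_a(X)/t$. Play $a$ in marked rounds and a maximizer of $\hat\eta_b(X)$ otherwise.
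\STATE For each block, form $x\mapsto\sum_{i\text{ marked}}w_{x,q_a}(X_i)Y_i$.
\ENDFOR
\STATE Replace each $\hat\eta_a$ by the pointwise median of its $m$ block estimates, clipped to $[-1,1]$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The method uses neither $\alpha$ nor $M$. It may play an action that is clearly suboptimal at the current context, in order to learn about other contexts.

\begin{thm}\label{thm:design}
Let $\kappa=\exp(C\sqrt{\ln T})$ with $C$ sufficiently large. For every $\mu$ and every $\eta\in\F^K$, the regret of Algorithm \ref{alg:design} is at most $\kappa^3(\Psi_T(\mu,\eta/\kappa)+1)$. Consequently, for every $\mu$ and $M\ge1$,
\begin{equation}\label{eq:main}
R_T^*(\mu,M)\ \le\ \kappa^3\big(\Psi_T^*(\mu,\kappa M)+1\big)\ \le\ \kappa^4\big(R_T^*(\mu,\kappa^2M)+1\big).
\end{equation}
\end{thm}

Since $\kappa=T^{o(1)}$ and $\kappa$ does not depend on $\mu$, \eqref{eq:main} is the characterization announced in the introduction. The next theorem shows that knowledge of $\mu$ is needed in the cases left out of Theorem \ref{thm:easy}.

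\begin{thm}\label{thm:need}
Let $K=2$, $s>1$, $\alpha\in(0,1]$ and $d\ge d_0(s,\alpha)$. There are constants $\gamma,M_0>0$ such that, for every large $T$, some finite family $\mathcal P$ of distributions on $[-1,1]^d$ has the following properties.

(1) Every $\mu\in\mathcal P$ satisfies $R_T^*(\mu,T^\gamma)\le T^{\frac1{2+\alpha}-\gamma}$.

(2) For every policy $\pi$, there are $\mu\in\mathcal P$ and $\eta\in\HH(\mu,M_0)$ with $R_T(\pi;\mu,\eta)\ge cT^{\frac1{2+\alpha}}$.
\end{thm}

\begin{rmk}
In this example, free samples determine the reward at a difficult context by extrapolation. The extrapolation weights must cancel small oscillations of the reward function. They depend on details of $\mu$ that $T$ contexts do not reveal.
\end{rmk}

\section{Examples}

\begin{thm}\label{thm:ex}
(1) If $\alpha=0$, then for every $\mu$ and $s>0$,
\begin{equation}\label{eq:zero}
R_T^*(\mu,M)=\tilde\Theta\Big(\sum_Q\min\{Th_Q^s\mu(Q),\,h_Q^{-s}\}\Big).
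\end{equation}

(2) Suppose that $\mu(|x|>r)\le Cr^{-p}$ for $r\ge1$, where $p>0$, and let $\beta=p/(p+d)$. Under Assumption \ref{ass}, Algorithm \ref{alg:elim} has regret
\begin{equation}\label{eq:tail}
\tilde O\Big(T^{1-\frac{s(1+\alpha)\beta}{s\alpha+(d+2s)\beta}}+T^{1-\beta}\Big).
\end{equation}
If $\mu$ has a density comparable to $(1+|x|)^{-d-p}$ and $M$ is a large constant, then $R_T^*(\mu,M)$ has this order, up to logarithmic factors.

(3) If $\mu$ is standard Gaussian and $M$ is a large constant, then $R_T^*(\mu,M)=T^{1-\frac{s(1+\alpha)}{s\alpha+2s+d}+o(1)}$.
\end{thm}

For $s=1$, \eqref{eq:tail} is the rate of \citet{Zhao}. Here it holds at every order of smoothness, the upper bound needs no density, and the lower bound holds for each Student distribution individually. The proof of the upper bound uses only $\mu(0<\Delta_a\le u)\le Mu^\alpha$ and works for all $\alpha\ge0$.

\begin{rmk}
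A tail condition on the density $f$ alone does not control \eqref{eq:zero}. Let $\mu$ be uniform on $T$ sets of volume $1/T$ lying in different unit cubes. Then $f=1$ on the support, but the sum in \eqref{eq:zero} is at least $T$. The condition $\mu(f\le u)\le Cu^\beta$ of \citet{Zhao} must therefore be combined with an assumption on the mass of neighborhoods, such as the minimal mass condition of \citet{Gadat}.
\end{rmk}

\section{Conclusion}

We have expressed the minimax regret of each context distribution through a sum of local design problems, and identified the parameters for which it can be attained in all dimensions without knowing the distribution.

Several questions are left open. We do not know whether $\kappa$ can be replaced by a power of $\ln T$, or what the smallest dimension in Theorem \ref{thm:need} is. Algorithm \ref{alg:design} solves infinite-dimensional convex programs, and we make no claim about its running time. Finally, our lower bounds do not cover $\alpha>1$, where the margin condition can also restrict the places at which the optimal action changes.

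\begin{thebibliography}{99}\small
\bibitem[Abbasi-Yadkori et~al.(2011)]{APS} Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem[Auer(2002)]{Auer} P.~Auer. Using confidence bounds for exploitation-exploration trade-offs. \emph{JMLR}, 3, 2002.
\bibitem[Bastani and Bayati(2020)]{BB} H.~Bastani and M.~Bayati. Online decision making with high-dimensional covariates. \emph{Operations Research}, 68, 2020.
\bibitem[Donoho(1994)]{Donoho} D.~L. Donoho. Statistical estimation and optimal recovery. \emph{Annals of Statistics}, 22, 1994.
\bibitem[Foster et~al.(2021)]{DEC} D.~J. Foster, S.~M. Kakade, J.~Qian and A.~Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
\bibitem[Foster et~al.(2023)]{DEC2} D.~J. Foster, N.~Golowich and Y.~Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. \emph{COLT}, 2023.
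\bibitem[Gadat et~al.(2016)]{Gadat} S.~Gadat, T.~Klein and C.~Marteau. Classification in general finite dimensional spaces with the $k$-nearest neighbor rule. \emph{Annals of Statistics}, 44, 2016.
\bibitem[Graves and Lai(1997)]{GL} T.~L. Graves and T.~L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. \emph{SIAM J. Control Optim.}, 35, 1997.
\bibitem[Gur et~al.(2022)]{Gur} Y.~Gur, A.~Momeni and S.~Wager. Smoothness-adaptive contextual bandits. \emph{Operations Research}, 70, 2022.
\bibitem[Hao et~al.(2020)]{HLS} B.~Hao, T.~Lattimore and C.~Szepesv\'ari. Adaptive exploration in linear contextual bandit. \emph{AISTATS}, 2020.
\bibitem[Hao et~al.(2022)]{HLQ} B.~Hao, T.~Lattimore and C.~Qin. Contextual information-directed sampling. \emph{ICML}, 2022.
\bibitem[Hu et~al.(2020)]{HKM} Y.~Hu, N.~Kallus and X.~Mao. Smooth contextual bandits: Bridging the parametric and non-differentiable regret regimes. \emph{COLT}, 2020.
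\bibitem[Lattimore and Szepesv\'ari(2017)]{LS} T.~Lattimore and C.~Szepesv\'ari. The end of optimism? An asymptotic analysis of finite-armed linear bandits. \emph{AISTATS}, 2017.
\bibitem[Liu et~al.(2021)]{LWS} Y.~Liu, Y.~Wang and A.~Singh. Smooth bandit optimization: Generalization to H\"older space. \emph{AISTATS}, 2021.
\bibitem[Magureanu et~al.(2014)]{Mag} S.~Magureanu, R.~Combes and A.~Prouti\`ere. Lipschitz bandits: Regret lower bounds and optimal algorithms. \emph{COLT}, 2014.
\bibitem[Perchet and Rigollet(2013)]{PR} V.~Perchet and P.~Rigollet. The multi-armed bandit problem with covariates. \emph{Annals of Statistics}, 41, 2013.
\bibitem[Reeve et~al.(2018)]{Reeve} H.~Reeve, J.~Mellor and G.~Brown. The $k$-nearest neighbour UCB algorithm for multi-armed bandits with covariates. \emph{ALT}, 2018.
\bibitem[Rigollet and Zeevi(2010)]{RZ} P.~Rigollet and A.~Zeevi. Nonparametric bandits with covariates. \emph{COLT}, 2010.
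\bibitem[Robins et~al.(2009)]{Robins} J.~Robins, E.~Tchetgen Tchetgen, L.~Li and A.~van der Vaart. Semiparametric minimax rates. \emph{Electronic Journal of Statistics}, 3, 2009.
\bibitem[Slivkins(2014)]{Slivkins} A.~Slivkins. Contextual bandits with similarity information. \emph{JMLR}, 15, 2014.
\bibitem[Takemura et~al.(2021)]{Tak} K.~Takemura, S.~Ito, D.~Hatano, H.~Sumita, T.~Fukunaga, N.~Kakimura and K.~Kawarabayashi. A parameter-free algorithm for misspecified linear contextual bandits. \emph{AISTATS}, 2021.
\bibitem[Wagenmaker and Foster(2023)]{WF} A.~Wagenmaker and D.~J. Foster. Instance-optimality in interactive decision making: Toward a non-asymptotic theory. \emph{COLT}, 2023.
\bibitem[Zhao and Lai(2021)]{ZL} P.~Zhao and L.~Lai. Minimax rate optimal adaptive nearest neighbor classification and regression. \emph{IEEE Trans. Inf. Theory}, 67, 2021.
\bibitem[Zhao et~al.(2025)]{Zhao} P.~Zhao, R.~Fan, S.~Wang, L.~Shen, Q.~Zhang, Z.~Ke and T.~Zheng. Contextual bandits for unbounded context distributions. \emph{ICML}, 2025. arXiv:2408.09655.
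\end{thebibliography}

\appendix

\section{Basic Lemmas}

The two lemmas of this section are proved in Appendix \ref{app:lemmas}. Fix a smooth function with values in $[0,1]$ that equals $1$ on $[0,1]^d$ and has compact support in $(-1,2)^d$. Let $\theta_Q$ be its rescaling to $Q$. Let $N_0$ be the dimension of the space of polynomials of degree at most $k$ on $\R^d$.

\begin{lem}\label{lem:holder}
There is a constant $C_0\ge2$ such that the following hold for every cube $Q$ of side $h$.

(a) Every $g\in\F_Q$ satisfies $|g|\le Ch^s$.

(b) If $\norm g\le2$ and $|g|\le h^s$ on $3Q$, then $\norm{\theta_Qg}\le C_0$. In particular, $h^s\theta_Q/C_0\in\F_Q$.

(c) Let $L\ge1$, and let $\mathcal G\subset\F$ consist of functions bounded by $Lh^s$ on $3Q$. Then $\mathcal G$ contains an $h^s$-net for the supremum norm on $3Q$ with at most $(CL)^{N_0}$ elements.
\end{lem}

It is convenient to have an additive version of the margin condition. Put $\varepsilon_*=T^{-2}$ and
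\[
\m(\eta;S)=\sum_{a<b}\int_S(|\eta_a-\eta_b|\vee\varepsilon_*)^{-\alpha}d\mu,\qquad \m(\eta)=\m(\eta;\R^d).
\]
Note that $\m(\eta/L;S)\le L\,\m(\eta;S)$ for $L\ge1$.

\begin{lem}\label{lem:margin}
(a) If $\eta\in\HH(\mu,M)$, then $\m(\eta)\le CM\ln T$.

(b) If $U$ is uniform on $[2,3]$, $|z|\le2$ and $y\in\R$, then
\[
\E(|z+Uy|\vee\varepsilon_*)^{-\alpha}\le C\ln T\,(|z|\vee\varepsilon_*)^{-\alpha}.
\]

(c) If $\max_a\norm{\eta_a}\le7/8$, there is $\eta'\in\HH(\mu,C\m(\eta))$ such that $|R_T(\pi;\mu,\eta')-R_T(\pi;\mu,\eta)|\le C$ for every policy $\pi$.
\end{lem}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\begin{lem}\label{lem:sum}
Let $\eta\in\F^K$, let $a$ be an action and let $t\le T$. Let $\mathcal Q$ be a family of cubes of one size, and put $S=\bigcup_{Q\in\mathcal Q}3Q$. If $M\ge C(\m(\eta)+\m(\eta;S)\ln T)$ with $C$ large, then
\[
R_T^*(\mu,M)\ge c\sum_{Q\in\mathcal Q}\varphi_t(Q,a)-C.
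\]
\end{lem}

\begin{proof}
Split $\mathcal Q$ into $3^d$ classes according to position modulo three. At the cost of a constant factor, we may assume that $\mathcal Q$ is finite, that the sets $3Q$ are disjoint, and that each $\varphi_t(Q,a)$ is positive.

\textbf{A prior on one cube.} Fix $Q$ and write $\varphi=\varphi_t(Q,a)$. For $g\in\F_Q$, put
\[
L(g)=t\int(|g|-\Gamma_a)_+d\mu,\qquad H_g(q)=\int\Delta_aq\,d\mu+L(g)\Big(2-\int g^2q\,d\mu\Big)_+ .
\]
The designs form a convex, weak$^*$ compact subset of $L^\infty(\mu)$. Each $H_g$ is convex and weak$^*$ continuous, and $\sup_gH_g(q)\ge\varphi$ for every design $q$. By compactness, finitely many $g_i$ satisfy $\max_iH_{g_i}(q)>\varphi/2$ for all $q$. The minimax theorem then gives probabilities $p_i$ with
\begin{equation}\label{eq:dual}
\sum_ip_iH_{g_i}(q)\ge\varphi/2\qquad\text{for all }0\le q\le t .
\end{equation}
By Lemma \ref{lem:margin}(b), for each $i$ there is $U_i\in[2,3]$ such that adding either $U_ig_i$ or $-U_ig_i$ to $\eta_a$ multiplies $\m(\eta;3Q)$ by at most $C\ln T$. Let $G_Q$ equal $0$ with probability $1/2$, and each of $\pm U_ig_i$ with probability $p_i/4$.

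\textbf{The random instance.} Draw the $G_Q$ independently. Set $\tilde\eta_a=(\eta_a+\sum_QG_Q)/8$ and $\tilde\eta_b=\eta_b/8$ for $b\ne a$. A sum of functions from the classes $\F_Q$ with disjoint $3Q$ has norm at most $2$, since at most two terms affect any pair of points. Hence every realization satisfies
\[
\max_b\norm{\tilde\eta_b}\le7/8,\qquad \m(\tilde\eta)\le C(\m(\eta)+\m(\eta;S)\ln T).
\]

\textbf{Regret on one cube.} Fix a policy and a cube $Q$, and condition on all the other perturbations. Consider the regret incurred in the first $t$ rounds at contexts in $3Q$. Let $P_0$ be the law of the history when $G_Q=0$. Let $q$ be the density with respect to $\mu$ of
\[
E\mapsto\sum_{n\le t}P_0(X_n\in E\cap3Q,\ A_n=a).
\]
Then $0\le q\le t$, and the regret under $P_0$ is at least $\frac18\int\Delta_aq\,d\mu$.

Suppose that $\int g_i^2q\,d\mu<2$, and let $P_\pm$ be the laws for $G_Q=\pm U_ig_i$. The chain rule gives
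\[
\mathrm{KL}(P_0\|P_\pm)=\tfrac12(U_i/8)^2\int g_i^2q\,d\mu\le9/64 .
\]
By Pinsker's inequality and the triangle inequality, $\mathrm{TV}(P_+,P_-)\le2/3$.

Take $x$ with $|g_i(x)|>\Gamma_a(x)$. Under one sign, $a$ beats all other actions at $x$ by at least $|g_i(x)|/8$. Under the other sign, it loses by at least that amount. So the two regrets of any action at $x$ sum to at least $|g_i(x)|/8$. In each round the context is independent of the past. Integrating over the context and against $\min(P_+,P_-)$ on the past shows that the two expected regrets sum to at least $L(g_i)/24$.

The regret on $3Q$, averaged over $G_Q$, is therefore at least
\[
\frac1{16}\int\Delta_aq\,d\mu+\frac1{96}\sum_ip_iL(g_i)\mathbf 1\Big\{\int g_i^2q\,d\mu<2\Big\}\ \ge\ \frac1{192}\sum_ip_iH_{g_i}(q)\ \ge\ \frac{\varphi}{384},
\]
by \eqref{eq:dual}. Summing over $Q$, some realization has regret at least $c\sum_Q\varphi_t(Q,a)$. Lemma \ref{lem:margin}(c) moves it into $\HH(\mu,M)$.
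\end{proof}

Now take $t$ attaining the maximum in $\Psi_T(\mu,\eta)$. Using $q=0$ and Lemma \ref{lem:holder}(a), the cubes of side $h$ contribute at most $CTh^s$. All sizes with $h^s<1/T$ thus contribute $O(1)$ in total. There are $O(\ln T)$ other sizes, so one size and one action contribute at least $c\Psi_T(\mu,\eta)/\ln T-C$. Lemmas \ref{lem:sum} and \ref{lem:margin}(a) prove the theorem.

\section{Proof of Theorem \ref{thm:elim}}

Fix a pair $(Q,a)$ at level $j$, and drop it from the notation. Each stored sample multiplies $\det V$ by at least $1+\varepsilon_j^2$, and $\det V\le(1+T)^{N_0}$. The length $n$ of the list therefore always satisfies
\begin{equation}\label{eq:count}
n\le C\varepsilon_j^{-2}\ln T .
\end{equation}

We use Theorem 1 of \citet{APS}. For predictable vectors $\psi_i$ and conditionally $1$-subgaussian noise, with probability at least $1-\delta$ and at all times,
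\[
\Big|\sum_i\psi_iW_i\Big|_{V^{-1}}^2\le2\ln(\sqrt{\det V}/\delta),
\]
where $V=I+\sum_i\psi_i\psi_i^\top$ and $|v|_{V^{-1}}^2=v^\top V^{-1}v$. Condition on all contexts. At most $KT(J+1)$ lists can then be used. So, with probability at least $1-1/T$, the left side is at most $C\ln T$ for every list at all times. We work on this event.

By Taylor's theorem, $\eta_a=v^\top\psi+r$ on $Q$, with $|v|\le C$ and $|r|\le C\varepsilon_j$. Also $|\sum_i\psi_ir(X_i)|_{V^{-1}}\le(\sum_ir(X_i)^2)^{1/2}$. If $x\in Q$ and $|\psi(x)|_{V^{-1}}\le\varepsilon_j$, then \eqref{eq:count} gives
\[
|\hat\eta_{Q,a}(x)-\eta_a(x)|\le C\varepsilon_j+\varepsilon_j\big(|v|+C\varepsilon_j\sqrt n+C\sqrt{\ln T}\big)\le\ell\varepsilon_j .
\]
Hence an optimal action is never removed, and every action that survives level $j$ has gap at most $4\ell\varepsilon_j$.

An action played at level $j$ therefore has gap at most $\lambda\varepsilon_j$. This also holds for $j=0$, because all gaps are at most $2$. By \eqref{eq:count}, the expected regret charged to $(Q,a)$ is at most
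\[
\lambda\varepsilon_j\min\big\{T\mu(Q\cap\{0<\Delta_a\le\lambda\varepsilon_j\}),\ C\varepsilon_j^{-2}\ln T\big\}.
\]
The rounds that pass all levels cost at most $4\ell\varepsilon_JT\le4\ell$ in total, and the failure event costs at most $2$. Summing these terms proves the theorem.

\section{Proof of Theorem \ref{thm:easy}}

\begin{lem}\label{lem:bump}
Let $\varepsilon=h_Q^s$, and suppose that $\Delta_a\ge c_1\varepsilon$ everywhere for a constant $c_1>0$. Then, with $c$ depending also on $c_1$,
\[
\varphi_T(Q,a)\ge c\min\big\{T\varepsilon\,\mu(Q\cap\{\Delta_a\le\varepsilon/(2C_0)\}),\ \varepsilon^{-1}\big\}.
\]
\end{lem}
\begin{proof}
Here $\Gamma_a=\Delta_a$. Let $g=\varepsilon\theta_Q/C_0\in\F_Q$. If $\int g^2q\,d\mu\le1$, the second term of \eqref{eq:phi} gives the first bound. Otherwise $\int q\,d\mu>\varepsilon^{-2}$, and the first term of \eqref{eq:phi} is at least $c_1/\varepsilon$.
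\end{proof}

Let $\bar\eta=\eta/\lambda$, so that $\m(\bar\eta)\le CM(\ln T)^{3/2}$. The sizes with $h^s<1/T$ contribute $O(1)$ to $Z_T(\mu,\bar\eta)$. Hence there are a side $h$ and a difference $D=\bar\eta_a-\bar\eta_b$, with $a\neq b$, such that for $\varepsilon=h^s$,
\[
Z_T(\mu,\bar\eta)\le C+Cz\ln T,\qquad z:=\sum_{h_Q=h}\min\{T\varepsilon\,\mu(Q\cap\{|D|\le\varepsilon\}),\ \varepsilon^{-1}\}.
\]
Put $c_1=1/(16C_0)$, and define $\eta'\in\F^K$ as follows.
\begin{itemize}
\item If $K\ge3$, let $(\eta_1',\eta_2',\eta_3')=c_1(D,-D,-U\varepsilon)$, and give the other actions fixed distinct constant rewards in $[-1,-1/2]$. By Lemma \ref{lem:margin}(b), we can choose $U\in[2,3]$ so that $\m(\eta')\le C\m(\bar\eta)\ln T$. Action $3$ has gap $c_1(|D|+U\varepsilon)$.
\item If $K=2$ and $s\le1$, let $\eta'=(c_1(|D|+\varepsilon),0)$. Taking absolute values does not increase the H\"older norm when $s\le1$.
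\item If $K=2$ and $\alpha=0$, let $\eta'=(c_1\varepsilon,0)$.
\end{itemize}
In each case $\m(\eta')\le CM(\ln T)^{5/2}$. Moreover, one action has gap at least $c_1\varepsilon$ everywhere and at most $\varepsilon/(2C_0)$ on $\{|D|\le\varepsilon\}$. Lemmas \ref{lem:sum} and \ref{lem:bump} give $R_T^*(\mu,CM\ln^4T)\ge cz-C$. Theorem \ref{thm:elim} completes the proof.

\section{Proof of Theorem \ref{thm:design}}

\begin{lem}\label{lem:weights}
For each design $q$ there are weights $w_{x,q}(y)$, jointly measurable in $(x,y)$, that satisfy \eqref{eq:weights}.
\end{lem}
\begin{proof}
Give the product of the H\"older space and $L^2(q\mu)$ the maximum norm. On the diagonal, the functional $(g,g)\mapsto g(x)$ has norm $\omega(x;q)-1/T$. By the Hahn--Banach and Riesz theorems, it can be written as $\Theta(g)+\int wgq\,d\mu$, where both $\Theta$ and $w$ have norm at most $\omega(x;q)-1/T$.

The slack $1/T$ lets us replace $w$ by the first element of a fixed dense sequence in $L^2(q\mu)$ that satisfies \eqref{eq:weights}. Since $\F$ is equicontinuous, both sides of \eqref{eq:weights} are continuous in $x$ for a fixed weight. This choice is therefore measurable.
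\end{proof}

The objective in Algorithm \ref{alg:design} is continuous in $q\in L^1(\mu)$. The designs can thus be chosen measurably from a countable dense set as well.

We first bound the regret by a global design problem. Define
\begin{equation}\label{eq:Phi}
\Phi=\max_{t\le T}\sum_a\inf_{0\le q\le t}\Big\{\int\Delta_aq\,d\mu+t\int(2B\omega(x;q)-\Gamma_a(x))_+\,d\mu(x)\Big\}.
\end{equation}

\begin{lem}\label{lem:global}
The regret of Algorithm \ref{alg:design} is at most $C(\Phi+1)\ln^2T$.
\end{lem}
\begin{proof}
Consider the epoch with block length $t$. Measure the error of the estimate held at its start by
\[
e(x)=\max_a\big(|\hat\eta_a(x)-\eta_a(x)|-\Gamma_a(x)/10\big)_+,\qquad E_t=t\int e\,d\mu .
\]

\textbf{Estimated gaps.} Fix $a$, and let $b^*$ maximize $\eta_b(x)$ over $b\ne a$. Every $b\neq a$ satisfies $\Gamma_b\le\Gamma_a+\eta_{b^*}-\eta_b$. It follows that
\[
\hat\eta_b\le\eta_{b^*}+\Gamma_a/10+e\quad(b\ne a),\qquad \hat\eta_{b^*}\ge\eta_{b^*}-\Gamma_a/10-e .
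\]
Hence $|\hat\Lambda_a-\Lambda_a|\le\Gamma_a/5+2e$, which gives
\begin{equation}\label{eq:plug}
\tfrac12\Gamma_a-2e\le\hat\Gamma_a\le2\Gamma_a+2e,\qquad \tfrac12\Delta_a-2e\le\hat\Delta_a\le2\Delta_a+2e .
\end{equation}
Let $\hat V$ be the sum over $a$ of the objective values of the chosen designs. Comparing with the designs in \eqref{eq:Phi} by means of \eqref{eq:plug}, we get
\begin{equation}\label{eq:Vhat}
\hat V\le2\Phi+4KE_t+K .
\end{equation}

\textbf{The error contracts.} Condition on the past, fix $x$, and write $\omega_a=\omega(x;q_a)$. By \eqref{eq:weights}, each block estimate of $\eta_a(x)$ has bias at most $\omega_a$ and variance at most $\int w_{x,q_a}^2(\eta_a^2+1)q_a\,d\mu\le2\omega_a^2$. Its error therefore exceeds $4\omega_a$ with probability at most $1/4$. The blocks are independent, so by Hoeffding's inequality the median has error above $4\omega_a$ with probability at most $\exp(-m/8)\le T^{-2}$. By \eqref{eq:plug},
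\[
4\omega_a\le\frac4B\big(\hat\Gamma_a+(B\omega_a-\hat\Gamma_a)_+\big)\le\frac{\Gamma_a}{10}+\frac{8e}B+\frac4B(B\omega_a-\hat\Gamma_a)_+ .
\]
Integrate over $x$, and use \eqref{eq:Vhat} and $B=100K$. This yields
\[
\E[E_{2t}\mid\text{past}]\le\frac{16E_t+8\hat V}{B}+C\le\frac12E_t+\Phi+C .
\]
Since $E_1\le1$, we have $\E E_t\le C(\Phi+1)$ in every epoch.

\textbf{Regret.} By \eqref{eq:plug}, a marked round for $a$ costs at most $2\hat\Delta_a+4e$, and an unmarked round costs at most $4e$. The conditional regret of the epoch is thus at most $m(2\hat V+4KE_t)$. Its expectation is at most $Cm(\Phi+1)$, and there are $O(\ln T)$ epochs, all with $t\le T$.
\end{proof}

In \eqref{eq:Phi} the perturbation may be chosen separately at each $x$, while \eqref{eq:phi} allows only one per cube. The next lemma connects the two.

\begin{lem}[Localization]\label{lem:local}
Let $\kappa_0=\exp(C\sqrt{\ln T})$ with $C$ large. For every design $q$, there are sets $\mathcal N_Q\subset\mathcal G_Q:=\{g\in\F_Q:\int g^2q\,d\mu\le1\}$ with $|\mathcal N_Q|\le\kappa_0$ such that
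\[
\omega(x;q)\le\kappa_0\max_Q\max_{g\in\mathcal N_Q}|g(x)|+\frac CT\qquad\text{for all }x\in\R^d .
\]
\end{lem}
\begin{proof}
Let $n=\lceil\sqrt{\ln T}\rceil$, $I=\lceil2\log_2T/(ns)\rceil$ and $h_i=2^{-ni}$. Take a cube $Q$ of side $h_i$ with $0\le i<I$. For each of its $2^{nd}$ subcubes $Q'$ of side $h_{i+1}$, choose inside $\mathcal G_Q$ an $h_{i+1}^s$-net for the supremum norm on $3Q'$. By Lemma \ref{lem:holder}(a) and (c), each net needs at most $(C2^{ns})^{N_0}$ elements. Let $\mathcal N_Q$ be the union of these nets, so that $|\mathcal N_Q|\le\kappa_0$. For all other cubes, let $\mathcal N_Q=\{0\}$.

Fix $x$, and let $Q_i$ be the cube of side $h_i$ that contains it. Put
\[
u_i=\sup_{g\in\mathcal G_{Q_i}}|g(x)|,\qquad v=\max_Q\max_{g\in\mathcal N_Q}|g(x)| .
\]
Multiplication by a cutoff $\theta_Q$ does not increase the $L^2(q\mu)$ norm. So if $g$ is feasible in \eqref{eq:omega}, Lemma \ref{lem:holder}(b) gives $\theta_{Q_0}g/C_0\in\mathcal G_{Q_0}$. Hence $\omega(x;q)\le C_0u_0+1/T$.

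Given $g\in\mathcal G_{Q_i}$ with $i<I$, choose $g'\in\mathcal N_{Q_i}$ with $|g-g'|\le h_{i+1}^s$ on $3Q_{i+1}$. The difference $g-g'$ has H\"older norm and $L^2(q\mu)$ norm at most $2$. By Lemma \ref{lem:holder}(b),
\[
\theta_{Q_{i+1}}(g-g')/C_0\in\mathcal G_{Q_{i+1}} .
\]
Since $\theta_{Q_{i+1}}(x)=1$, we obtain $u_i\le v+C_0u_{i+1}$. Finally, $u_I\le Ch_I^s\le CT^{-2}$. Therefore
\[
\omega(x;q)\le IC_0^{I}v+CC_0^{I+1}T^{-2}+1/T .
\]
The claim follows because $I\le C\sqrt{\ln T}$.
\end{proof}

Take $\kappa\ge2B\kappa_0$, and fix $t$ and $a$. Let $\varphi_t'$ denote \eqref{eq:phi} for the rewards $\eta/\kappa$. Choose designs $q_Q$ that attain the values $\varphi_t'(Q,a)$ with total error at most $1$, and put $q=\sup_Qq_Q$. Then
\[
\int\Delta_aq\,d\mu\le\kappa\sum_Q\int(\Delta_a/\kappa)\,q_Q\,d\mu .
\]
Lemma \ref{lem:local}, applied to $q$, gives
\[
(2B\omega(x;q)-\Gamma_a(x))_+\le\kappa\sum_Q\sum_{g\in\mathcal N_Q}(|g(x)|-\Gamma_a(x)/\kappa)_++C/T .
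\]
Every $g\in\mathcal N_Q$ is feasible for $q_Q$ in \eqref{eq:phi}, because $q_Q\le q$. Hence $\Phi\le C\kappa^2(\Psi_T(\mu,\eta/\kappa)+1)$. Lemma \ref{lem:global} proves the regret bound, once the constant in $\kappa$ is large enough to absorb $C\ln^2T$.

If $\eta\in\HH(\mu,M)$, then $\eta/\kappa\in\HH(\mu,\kappa M)$. This gives the first inequality in \eqref{eq:main}. The second follows from Theorem \ref{thm:lower}.

\section{Proof of Theorem \ref{thm:need}}

\textbf{Construction.} Here $k\ge1$. Put $\xi=\alpha(s-1)/(10s)$ and
\[
\varepsilon=T^{-\frac1{2+\alpha}},\quad \delta=\varepsilon^{\frac1{s-\xi}},\quad \sigma=\delta^{1+2\xi},\quad \rho=\delta^{1+\xi/s},\quad n=\lfloor\delta^{-\xi/(2s)}\rfloor .
\]
Note that $\varepsilon=o(\delta)$. Let $\mathcal Y=\{\rho,2\rho,\dots,n\rho\}^{d-1}$. Since $n$ grows as a power of $T$, we can choose $d_0$ so that $|\mathcal Y|\ge T^3$ for $d\geq d_0$ and large $T$.

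For each labeling $\tau:\mathcal Y\to\{0,\dots,k\}$, the distribution $\mu_\tau$ has four pieces:
\begin{itemize}
\item mass $\varepsilon^\alpha$ at the origin;
\item mass $\delta^\alpha$, uniform on the right cloud $\{(\delta+\sigma(i+\tau(y)),\,y):0\le i\le k,\ y\in\mathcal Y\}$;
\item mass $\delta^\alpha$, uniform on the left cloud $\{(-\delta-\sigma i,\,y):0\le i\le k,\ y\in\mathcal Y\}$;
\item the remaining mass at $e_1=(1,0,\dots,0)$.
\end{itemize}
The clouds lie within distance $r=C\delta^{1+\xi/(2s)}$ of $\pm\delta e_1$. Let $\mathcal P$ be the set of all $\mu_\tau$.

\textbf{Proof of (1).} Fix $\tau$ and $\eta\in\HH(\mu_\tau,T^\gamma)$. Put $D=\eta_1-\eta_2$ and $b=T^{-\gamma/\alpha}$. Take $\gamma$ so small that $\delta^{\xi/(2s)}=o(b)$ and $1/T=o(b\varepsilon)$. The margin condition forces $|D(0)|\ge b\varepsilon$, $|D(e_1)|\ge cb$, and $\max|D|\ge b\delta$ on each cloud. Since $D$ is Lipschitz and $r=o(b\delta)$, it has constant sign on each cloud, and $|D|$ varies there by a factor of at most $2$. We bound $\Phi$ by giving designs for each $t$.

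On a piece $S$, let $u=\min_S|D|$. Take $q$ constant on $S$, with total mass $N=\min\{t\mu_\tau(S),16B^2u^{-2}\}$. On $S$ we have $\omega\le N^{-1/2}+1/T+C\operatorname{diam}S$, so $2B\omega\le2BN^{-1/2}+u/2$. The loss term of \eqref{eq:Phi} on $S$ then vanishes unless $N=t\mu_\tau(S)$, in which case it is at most $2B\sqrt N$. The sampling cost is at most $2uN$. So $S$ contributes at most $C/u$.

The three pieces other than the origin therefore contribute at most $C/(b\delta)$. If $|D(0)|\ge\delta^{1+\xi}$, the origin contributes at most $C\delta^{-1-\xi}$.

Suppose instead that $|D(0)|<\delta^{1+\xi}$. Then
\[
D(\delta e_1)+D(-\delta e_1)=2D(0)+O(\delta^{\min(s,2)})=o(b\delta),
\]
so $D$ has opposite signs on the two clouds. For each action, set $q=0$ at the origin, and raise $q$ to $t$ on the cloud where that action is optimal. This adds no sampling cost. We claim that for either cloud and every $g\in\F$,
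\begin{equation}\label{eq:extrap}
|g(0)|\le C\delta^s+C(\delta/\sigma)^k\big(\text{mean of }g^2\text{ over the cloud}\big)^{1/2}.
\end{equation}

To see this, fix $y$, and interpolate $f=g(\cdot,y)$ at the $k+1$ first coordinates $z_0,\dots,z_k$ of the cloud points above $y$. The value of the interpolating polynomial at $0$ is at most $C(\delta/\sigma)^k\max_i|f(z_i)|$ in absolute value. In terms of divided differences, the interpolation error at $0$ has size
\[
\big|f[z_0,\dots,z_k]-f[0,z_0,\dots,z_{k-1}]\big|\prod_{i<k}|z_i|\le C\delta^{s-k}\delta^k .
\]
This bounds $|g(0,y)|$. Next, $g(0,\cdot)$ is within $Cr^s$ of a polynomial of degree at most $k$ on $[0,n\rho]^{d-1}$. For large $n$, the value of such a polynomial at $0$ is at most a constant times its root mean square over $\mathcal Y$. Indeed, after rescaling, the Gram matrices of the monomials converge to a positive definite matrix. This proves \eqref{eq:extrap}.

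Since $\delta^s=\varepsilon\delta^\xi=o(b\varepsilon)$, we get $2B\omega(0;q)\le|D(0)|/2+C\delta^{-2k\xi}(t\delta^\alpha)^{-1/2}$. By the inequality $(x-y)_+\le x^2/(4y)$, the loss at the origin is at most
\[
\frac{C\varepsilon^\alpha\delta^{-4k\xi-\alpha}}{b\varepsilon}=\frac{C\delta^{\alpha(s-1-\xi)-4k\xi}}{b\varepsilon}\le\frac{C\delta^\xi}{b\varepsilon}.
\]
Also $\delta^{-1-\xi}\le\delta^\xi/\varepsilon$. Thus $\Phi\le C\delta^\xi/(b\varepsilon)$ in both cases. For small $\gamma$, Lemma \ref{lem:global} gives (1).

\textbf{Proof of (2).} Let $\chi$ be smooth, equal to $1$ on $[-1/2,1/2]$ and supported in $(-1,1)$. Extend $\tau$ to $\R^{d-1}$ by smooth bumps of radius $\rho/3$. Then $\tau(0)=0$ and $\norm\tau\le C\rho^{-s}$. Let $\eta_2=0$ under both hypotheses. Under the null, $\eta_1(x)=c_0(\sin x_1-\varepsilon)$. Under the alternative, we add to $\eta_1$ the function
\[
g(x_1,y)=\frac{2c_0\varepsilon}{\delta}\,\chi(x_1)\big(\delta-x_1+2\sigma\tau(y)\big).
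\]
Because $\varepsilon\sigma/\delta=\rho^s$, both reward functions lie in $\F$ for a small constant $c_0$.

At the origin, $\eta_1=-c_0\varepsilon$ under the null and $\eta_1=c_0\varepsilon$ under the alternative. On the clouds, $|g|\le C\varepsilon$, so $|\eta_1|\ge c_0\delta/2$ under both. At $e_1$, $|\eta_1|\ge c_0/2$. Both instances therefore belong to $\HH(\mu_\tau,M_0)$ for a constant $M_0$. On the right cloud,
\begin{equation}\label{eq:hidden}
g=2c_0\rho^s(\tau(y)-i).
\end{equation}

Draw the labels $\tau(y)$ independently and uniformly. Compare this with the experiment in which every round that falls in a cloud uses a fresh label. The two can be coupled to agree unless some $y$ occurs twice, which has probability at most $T^2/|\mathcal Y|\le1/T$. Expected numbers of plays thus differ by at most $1$. We work with fresh labels, and denote the laws under the null and the alternative by $P_0$ and $P_1$.

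The contexts are now independent, with the same law under $P_0$ and $P_1$. A context in the right cloud reveals $i+\tau(y)$. Given this sum, $\tau(y)-i$ is symmetric. By \eqref{eq:hidden}, the alternative adds to the reward of action $1$ a symmetric random variable $V$ with $|V|\le C\varepsilon$. Let $W\sim N(0,1)$ be independent of $V$. Jensen's inequality and $\ln\cosh z\ge z^2/2-z^4/12$ give
\[
\mathrm{KL}(W\,\|\,W+V)\le\E\big[V^2/2-\ln\cosh(VW)\big]\le\E V^4/4\le C\varepsilon^4 .
\]

Let $N$ count the plays of action $1$ at the origin or in the left cloud. Each contributes at most $C\varepsilon^2$ to the divergence, by convexity. Hence
\[
\mathrm{KL}(P_0\|P_1)\le C\varepsilon^2\E_0N+CT\varepsilon^4=C\varepsilon^2\E_0N+o(1).
\]
Let $N'$ count the plays of action $2$ at the origin. If $\E_0N\le c\varepsilon^{-2}$ with $c$ small, then $\mathrm{TV}(P_0,P_1)\le1/2$. Arguing round by round as in Lemma \ref{lem:sum}, we then get $\E_0N+\E_1N'\ge T\varepsilon^\alpha/2=\varepsilon^{-2}/2$. So in all cases $\E_0N+\E_1N'\ge c\varepsilon^{-2}$.

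Each play counted by $N$ costs at least $c_0\varepsilon$ under the null, and each play counted by $N'$ costs $c_0\varepsilon$ under the alternative. For some $\tau$, one of the two instances therefore has regret at least $c/\varepsilon$. This proves (2).

\section{Proof of Theorem \ref{thm:ex}}

\textbf{Part (1).} The upper bound follows from Theorem \ref{thm:elim}. For the lower bound, take the side $h$ that contributes most to \eqref{eq:zero}. Apply Lemmas \ref{lem:sum} and \ref{lem:bump} to constant rewards in which one action has gap $h^s/(2C_0)$. When $\alpha=0$, the class does not depend on $M$. The additive constants can be absorbed, because the first round alone gives $R_T^*\ge c$.

\textbf{Upper bounds in (2) and (3).} Fix a side $h$ and put $\varepsilon=h^s$. By the margin condition, these cubes contribute $\tilde O(T\varepsilon^{1+\alpha})$ to $Z_T(\mu,\eta/\lambda)$. Separating the cubes that meet the ball of radius $r\ge1$, they also contribute at most $C(r^d\varepsilon^{-1-d/s}+T\varepsilon r^{-p})$. Take $r^{d+p}=T\varepsilon^{2+d/s}$ when this is at least $1$, and use the trivial bound $KT\varepsilon$ otherwise. The contribution is then
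\[
\tilde O\big(T\varepsilon\min\{\varepsilon^\alpha,\ (T\varepsilon^{2+d/s})^{-\beta}\}\big).
\]
The first branch increases with $\varepsilon$ and the second is monotone. The maximum over $\varepsilon\le1$ is thus attained at $\varepsilon=1$ or at the crossing point
\[
\bar\varepsilon=T^{-\frac{s\beta}{s\alpha+(d+2s)\beta}} .
\]
Summing over sizes gives \eqref{eq:tail}. For Gaussian contexts, let $p\to\infty$.

\textbf{Lower bounds in (2) and (3).} Suppose that $\varepsilon=h^s$ and $r\ge1$ satisfy $\mu(|x|>r)\le C\varepsilon^\alpha/\ln T$. Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For a small constant $c_1$, set
\[
\eta_1(x)=c_1(\varepsilon+\chi(|x|-r)),\qquad\eta_2=0,
\]
and give the other actions fixed distinct constant rewards in $[-1,-1/2]$. Then $\m(\eta)\le C$ and $\m(\eta;\{|x|>r\})\le C/\ln T$. For a large constant $M$, Lemmas \ref{lem:sum} and \ref{lem:bump} give
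\begin{equation}\label{eq:shell}
R_T^*(\mu,M)\ge c\sum_{h_Q=h,\ 3Q\subset\{|x|>r+1\}}\min\{T\varepsilon\mu(Q),\ \varepsilon^{-1}\}-C .
\end{equation}

In (2), for large $r$, the cubes at distance of order $r$ from the origin contribute at least $c\min\{T\varepsilon r^{-p},\ r^d\varepsilon^{-1-d/s}\}$. The choice $\varepsilon=1$, $r=T^{1/(d+p)}$ gives $cT^{1-\beta}$. The choice $\varepsilon\asymp\bar\varepsilon$, $r=(\varepsilon^{-\alpha}\ln T)^{1/p}$ gives $cT\bar\varepsilon^{1+\alpha}/\ln T$.

In (3), take $\varepsilon\asymp T^{-s/(s\alpha+2s+d)}$, and define $r$ by $\mu(|x|>r)=\varepsilon^\alpha/\ln T$. Then $r=O(\sqrt{\ln T})$. On a unit cube at distance $r+O(1)$ from the origin, the density is $\varepsilon^\alpha T^{o(1)}$. Choose such a cube far enough out that its subcubes appear in \eqref{eq:shell}. They contribute $T^{1+o(1)}\varepsilon^{1+\alpha}$, as required.

\section{Proof of Lemmas}\label{app:lemmas}

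\subsection{Proof of Lemma \ref{lem:holder}}
A function in $\F_Q$ vanishes on the boundary of $3Q$, together with its derivatives of order at most $k$. Taylor's theorem gives (a).

For (b) and (c), let $G(y)=h^{-s}g(x_Q+hy)$ on $(-1,2)^d$. Its derivatives of order $k$ have H\"older constant at most $2$. So $G$ is the sum of its Taylor polynomial at $0$ and a remainder of bounded H\"older norm. By the equivalence of norms on polynomials, the coefficients of the polynomial are at most $C(1+\sup|G|)$.

In (b), $G$ therefore has bounded H\"older norm, and so does its product with the fixed cutoff. Scaling back preserves the top H\"older constant and multiplies derivatives of order $j\le k$ by $h^{s-j}\le1$.

In (c), the polynomials can be covered by $(CL)^{N_0}$ balls of radius $1/4$ in the supremum norm. By the Arzel\`a--Ascoli theorem, the remainders can be covered by a constant number of such balls. The sums give a cover by balls of radius $1/2$. Choosing one member of the rescaled family from each ball that meets it gives the net.

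\subsection{Proof of Lemma \ref{lem:margin}}
All parts are immediate for $\alpha=0$, so let $\alpha>0$.

(a) Integrating the tail probabilities, each pair contributes at most $1+\int_1^{\varepsilon_*^{-\alpha}}Mv^{-1}dv\le1+2M\ln T$.

(b) If $|y|\le|z|/6$, then $|z+Uy|\ge|z|/2$. Otherwise $|z+Uy|\ge|z|\,r/6$, where $r=\min\{|U+z/y|,1\}$. Since $|z|\le2$, it follows that
\[
|z+Uy|\vee\varepsilon_*\ge(|z|\vee\varepsilon_*)(r\vee\varepsilon_*)/6 .
\]
It remains to note that $\E(r\vee\varepsilon_*)^{-\alpha}\le\E(r\vee\varepsilon_*)^{-1}\le C\ln T$.

(c) Let $\eta_a'=\eta_a+av$, where $v\in[0,\varepsilon_*/K]$ is chosen below. Then $\eta'\in\F^K$. Fix $a<b$ and put $D=\eta_a-\eta_b$. For $u\ge\varepsilon_*$, Markov's inequality gives
\[
\mu(|\eta_a'-\eta_b'|\le u)\le\mu(|D|\le2u)\le2\m(\eta)u^\alpha .
\]

For smaller $u$, let $\nu$ be the law of $D(X)$ restricted to $[-2\varepsilon_*,2\varepsilon_*]$. Its mass is at most $2\m(\eta)\varepsilon_*^\alpha$. By the Hardy--Littlewood maximal inequality, the set of $y$ with $\sup_{u>0}\nu([y-u,y+u])/u>L$ has Lebesgue measure at most $C\nu(\R)/L$. Take $L=C'\m(\eta)\varepsilon_*^{\alpha-1}$, with $C'$ so large that this measure is below $\varepsilon_*/K^3$. Then for some $v$, the point $(b-a)v$ avoids the exceptional set for every pair. For $u<\varepsilon_*$ we get
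\[
\mu(|\eta_a'-\eta_b'|\le u)\le Lu\le C'\m(\eta)u^\alpha .
\]

Finally, the mean rewards change by at most $T^{-2}$. By Pinsker's inequality, the law of the history changes by at most $T^{-3/2}$ in total variation. Since the total regret is at most $2T$, the expected regret changes by $O(1)$.

\end{document}
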